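# Removing the Heterogeneity Floor of Federated Softmax Policy Gradient: A Sharp Threshold and Polynomial Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the error that heterogeneity forces on federated policy gradient in tabular discounted problems. Let $\varepsilon_P$ and $\varepsilon_r$ measure how much the agents' kernels and rewards differ, and let $\chi=\varepsilon_P(\varepsilon_P+\varepsilon_r)$. Once the entropy temperature $\lambda$ exceeds $\chi$ times an explicit polynomial factor, the federated objective satisfies a global Łojasiewicz inequality. The regularized algorithm of Labbi et al. (2026a) then reaches the best common policy to any accuracy. At all other temperatures, including zero, the inequality holds up to an error $O(\chi)$ with a polynomial constant. Earlier error floors were divided by a constant that was exponentially small or only assumed to be positive. We also show that clipping the logits makes all rates polynomial. A natural-gradient variant needs only $O(\log(1/\epsilon))$ rounds and $\widetilde O(1/(M\epsilon(\epsilon+\lambda)))$ trajectories for each of $M$ agents. Lower bounds show that the threshold, the residual error and this sample complexity have the right order.

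## 1 INTRODUCTION

In federated reinforcement learning (FRL), $M$ agents act in different environments and train one policy through a server, without sharing trajectories. Their objective is the average of their values. Each value satisfies a Łojasiewicz inequality (Mei et al., 2020), but the average need not.

Labbi et al. (2026a) nevertheless obtained global rates for vanilla and entropy-regularized federated softmax policy gradient, called S-FedPG and RS-FedPG. Their bounds stop at a *heterogeneity floor*. For RS-FedPG, the floor is the squared gradient heterogeneity divided by a constant that is exponentially small in $1/(\lambda(1-\gamma)^2\rho_{\min})$. For S-FedPG, the corresponding constant is assumed to stay positive along the iterates. They leave the removal of this bias as an open direction.

We show when the bias can be removed and how large it is otherwise. Averaging the agents' performance difference identities gives the single-agent identity plus a covariance across agents. This covariance is of second order both in the heterogeneity and in the change of policy. It is therefore always $O(\chi)$, and a temperature of order $\chi$ absorbs it entirely.

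**Table 1.** Last-iterate global guarantees under heterogeneous dynamics. The quantity $\Phi_\lambda$ is defined in (2). Up to polynomial factors, it is at most $\chi$, and it is **zero** when $\lambda\gtrsim\chi$.

| Algorithm | Temperature | Floor\* | Constants in the rates | Rounds | Trajectories per agent |
|---|---|---|---|---|---|
| S-FedPG (Labbi et al., 2026a) | $\lambda=0$ | $(\varepsilon_P+\varepsilon_r)\times$ assumed constant | assumed | $O(1/\epsilon)$ | $O(1/(M\epsilon^3))$ |
| RS-FedPG (Labbi et al., 2026a) | $\lambda>0$ | $(\varepsilon_P+\varepsilon_r)^2\times$ exponential | exponential | $O(\log\frac1\epsilon)$ | $\widetilde O(1/(M\epsilon))$ |
| RS-FedPG (Theorem 5.1) | $\lambda>0$ | $\Phi_\lambda$ | exponential | $O(\log\frac1\epsilon)$ | $\widetilde O(1/(M\epsilon))$ |
| Clipped FedPG (Theorem 5.3) | $\lambda\ge0$ | $\Phi_\lambda$ | polynomial | $O(1/\epsilon^3)$ | $O(1/(M\epsilon^7))$ |
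| N-FedPG (Theorem 5.4) | $\lambda\ge0$ | $4\kappa\Phi_\lambda$ | polynomial | $O(\log\frac1\epsilon)$ | $\widetilde O(1/(M\epsilon(\epsilon+\lambda)))$ |

\* The first two rows compare with the mean of the agents' separate optima, and the others with the best common stationary policy. Proposition 4.3 and Remark 5.2 show that the improvement for RS-FedPG holds for both comparators.

The paper makes four contributions.

- We prove a Łojasiewicz inequality for the federated objective itself, which is exact above an explicit temperature (Theorem 4.2).
- We remove the floor of RS-FedPG without changing the algorithm. Our floor is zero on every instance where the earlier bound is not vacuous (Theorem 5.1).
- We give polynomial guarantees, with or without regularization, that need no assumption on the iterates (Theorems 5.3 and 5.4).
- We show that when $\lambda\le10^{-4}\chi$, stationary points can be suboptimal by order $\chi$, and reaching accuracy $10^{-4}\chi$ is NP-hard (Theorem 6.1).

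Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 contain the upper bounds and Section 6 the lower bounds. Complete proofs are in the appendix.

## 2 RELATED WORK

**Policy Gradient Methods.** Softmax policy gradient converges globally (Agarwal et al., 2021; Mei et al., 2020), but it can need exponential time (Li et al., 2023). Polynomial bounds are known with a log-barrier, though not for the last iterate (Zhang et al., 2021), and with natural gradients (Cen et al., 2022). For one agent, Labbi et al. (2026b) obtain polynomial last-iterate rates by replacing the softmax. Their rates for the softmax remain exponential.

**Federated RL.** For distinct kernels, Jin et al. (2022) obtain bounds with a heterogeneity bias, and Wang et al. (2024) prove convergence to stationary points. Mangold et al. (2025) obtain convergence of federated SARSA to a common fixed point. Zhu et al. (2024) reach the global optimum when only the rewards differ. Zeng et al. (2021) do so when certain occupancy ratios agree across tasks, which amounts to assuming that the remainder in our Lemma 4.1 vanishes.

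**Gradient Domination for Averaged Objectives.** The closest results concern the linear quadratic regulator. Fujinami et al. (2025) prove gradient domination for an average of sufficiently similar systems, and Lee and Matni (2026) prove such a property to obtain bias-free federated methods with exact gradients. The idea of absorbing a mismatch term into the curvature of the one-step problem appears in that work. For MDPs we take the curvature from the entropy, identify the second-order size of the mismatch, and cover every level of heterogeneity.

**Hardness.** Optimizing one policy for several MDPs is known to be NP-hard (Buchholz and Scheftelowitsch, 2019; Steimle et al., 2021; see Li, 2025, for the robust version). Our reduction quantifies the inapproximability in terms of $\varepsilon_P$, $\varepsilon_r$ and $\lambda$.

## 3 PRELIMINARIES

**Problem Setting.** Agent $c\in[M]$ has a finite MDP $(\mathcal S,\mathcal A,\gamma,P_c,r_c,\rho)$ with $|\mathcal A|\ge2$ and rewards in $[0,1]$. As in Labbi et al. (2026a), we assume throughout that $\rho_{\min}=\min_s\rho(s)>0$, and we set
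$$\varepsilon_P=\max_{c,j,s,a}\|P_c(\cdot|s,a)-P_j(\cdot|s,a)\|_1,\qquad \varepsilon_r=\max_{c,j}\|r_c-r_j\|_\infty .$$
Policies are stationary, and $\pi_s=\pi(\cdot|s)$. We write $\mathcal H$ for the Shannon entropy and $\operatorname{avg}_c$ for $\frac1M\sum_c$. Fix $\lambda\ge0$. The values of agent $c$ solve
$$Q_c^\pi=r_c+\gamma P_cV_c^\pi,\qquad V_c^\pi(s)=\langle\pi_s,Q_c^\pi(s,\cdot)\rangle+\lambda\mathcal H(\pi_s).$$
The objective and its optimality gap are
$$J_c(\pi)=\langle\rho,V_c^\pi\rangle,\qquad J=\operatorname{avg}_cJ_c,\qquad \Delta(\pi)=\max_{\pi'}J(\pi')-J(\pi).$$
For the softmax policy $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ we write $J(\theta)$ and $\Delta(\theta)$.

Let $\Gamma=1/(1-\gamma)$, $\Lambda=1+\lambda\log|\mathcal A|$ and $\bar V=\Lambda\Gamma$. All values lie in $[0,\bar V]$. Let $P_c^\pi$ be the state transition matrix under $\pi$, and let $m_c^\pi=\rho^\top(I-\gamma P_c^\pi)^{-1}$ be the unnormalized occupancy. Then
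$$\rho\le m_c^\pi\le\kappa\rho,\qquad\text{where }\ \kappa=\max_{c,\pi,s}\frac{m_c^\pi(s)}{\rho(s)}\in\Big[\Gamma,\frac{\Gamma}{\rho_{\min}}\Big].\tag{1}$$
Heterogeneity enters our bounds through
$$\varepsilon_Q=\Gamma(\varepsilon_r+\bar V\varepsilon_P),\qquad \delta=\frac{3\Gamma^4\varepsilon_P\varepsilon_Q}{\rho_{\min}^2},\qquad \Phi_\lambda=\begin{cases}0&\text{if }\lambda\ge8\delta,\\ 4\kappa\Gamma^2\varepsilon_P\varepsilon_Q&\text{otherwise.}\end{cases}\tag{2}$$
Note that $\chi\le\varepsilon_P\varepsilon_Q\le\Lambda\Gamma^2\chi$. "Polynomial" means polynomial in $|\mathcal S|$, $|\mathcal A|$, $\Gamma$, $\Lambda$ and $1/\rho_{\min}$. In formal statements, $\lesssim$, $\asymp$ and $C$ stand for absolute constants. A bound with $\lambda$ in its denominator is read as $+\infty$ when $\lambda=0$.

**The FedPG Algorithm.** Start from $\theta^0=0$. In round $r$, each agent sets $\theta_c^{r,0}=\theta^r$ and makes $H$ steps
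$$\theta_c^{r,h+1}=\theta_c^{r,h}+\eta\widehat\nabla_c(\theta_c^{r,h}).$$
Here $\widehat\nabla_c(\theta)$ is the mean, over $B$ fresh independent trajectories of $\pi_\theta$, of
$$\sum_{t<T}\gamma^t\Big(\sum_{i\le t}\nabla\log\pi_\theta(a_i|s_i)\Big)\big(r_c(s_t,a_t)-\lambda\log\pi_\theta(a_t|s_t)\big).$$
The server forms $\bar\theta^{r+1}=\operatorname{avg}_c\theta_c^{r,H}$ and applies an operator, $\theta^{r+1}=\mathcal T(\bar\theta^{r+1})$.

**Known Regularity.** We use three results of Labbi et al. (2026a). Theorem 5.1 uses all three, Theorem 5.3 uses only the first, and our other theorems use none.

**(F1)** (Their Section 5 and Appendices C and D.) Uniformly in $c$ and $\theta$, the first three derivatives of $J_c$ are bounded by $L_1,L_2,L_3$ in Euclidean operator norm, and $\|\nabla J_c-\nabla J\|_2\le\zeta$. The estimator $\widehat\nabla_c$ has bias at most $\beta$ and $p$-th central moment at most $\sigma_p^p$ for $p=2,4$. The constants are $L_2=(8\Lambda+4\lambda)\Gamma^3$ and
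$$L_1\asymp\Lambda\Gamma^2,\quad L_3\asymp\Lambda\Gamma^4,\quad \zeta\asymp\Gamma\varepsilon_Q,\quad \beta\asymp\bar V\gamma^T(T+\Gamma),\quad \sigma_p\asymp\Lambda\Gamma^2/\sqrt B .$$
For FedPG we always take $T$ large enough that $\beta\le L_1$.

**(F2)** (Their Lemma 4.1, in the full form of their Appendix B.) If $\eta HL_2\le1/6$ and $32\eta^2H^2L_3^2L_1^2\le L_2^2$, then
$$\mathbb E[J(\bar\theta^{r+1})\mid\theta^r]\ge J(\theta^r)+\tfrac{\eta H}4\|\nabla J(\theta^r)\|_2^2-C\eta H\mathcal E,$$
where
$$\mathcal E=\frac{\eta L_2\sigma_2^2}M+\beta^2+\eta^2H(H-1)\big(L_2^2\zeta^2+\eta^2L_3^2\sigma_4^4\big).$$

**(F3)** (Their Appendix D.2.) For $\lambda>0$, the operator $\mathcal T$ that defines RS-FedPG satisfies $J(\mathcal T\theta)\ge J(\theta)$ and $\pi_{\mathcal T\theta}(a|s)\ge\tau_\lambda/2$ for all $\theta,s,a$, where
$$\tau_\lambda=\min\Big\{\tfrac13\exp\Big(-\frac{\Gamma^2(16+8\gamma\lambda\log|\mathcal A|)}{\lambda\rho_{\min}}\Big),\ \frac1{3^8|\mathcal A|^4}\Big\}.$$

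## 4 A ŁOJASIEWICZ INEQUALITY FOR THE FEDERATED OBJECTIVE

**The Pooled Q-Function.** At each state, we weight every agent by how often it visits that state:
$$m^\pi=\operatorname{avg}_cm_c^\pi,\qquad Q_s^\pi=\frac{\operatorname{avg}_c\,m_c^\pi(s)\,Q_c^\pi(s,\cdot)}{m^\pi(s)}\in\mathbb R^{\mathcal A}.$$
If the agent's index is viewed as a hidden variable, this is the Q-function used by Jaakkola et al. (1994) for memoryless policies under partial observation.

For $q\in\mathbb R^{\mathcal A}$ and a distribution $p$ on $\mathcal A$, define the one-step loss and the Bellman gap by
$$\ell(q,p)=\max_{p'}\{\langle p',q\rangle+\lambda\mathcal H(p')\}-\langle p,q\rangle-\lambda\mathcal H(p)\ge0,\qquad g^\pi(s)=\ell(Q^\pi_s,\pi_s).$$

**Lemma 4.1 (Federated performance difference).** *For policies $\pi,\pi'$, let $\ell'(s)=\ell(Q_s^\pi,\pi'_s)$. Then*
$$J(\pi')-J(\pi)=\langle m^{\pi'},g^\pi-\ell'\rangle+\mathrm{Rem},$$
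*where*
$$|\mathrm{Rem}|\le\min\Big\{4\kappa\Gamma^2\varepsilon_P\varepsilon_Q,\ \ \delta\sum_sm^{\pi'}(s)\|\pi'_s-\pi_s\|_1^2\Big\}.$$

***Sketch of proof.*** The remainder arises because the weights in $Q^\pi$ change when $\pi$ is replaced by $\pi'$. These changes are of order $\varepsilon_P\|\pi'-\pi\|$ and sum to zero over the agents. They therefore interact only with the differences between the agents' terms $\langle\pi'_s-\pi_s,Q_c^\pi(s,\cdot)\rangle$, which are of order $\varepsilon_Q\|\pi'-\pi\|$. The entropy term is common to all agents and drops out. The full proof is in Appendix A. ∎

**Global Inequality.** By Pinsker's inequality, the losses $g^\pi$ and $\ell'$ dominate the remainder when $\lambda\ge8\delta$. This gives our main structural result.

**Theorem 4.2.** *For every $\lambda\ge0$ and all policies $\pi,\pi'$,*
$$\Delta(\pi)\le\tfrac32\kappa\langle\rho,g^\pi\rangle+\Phi_\lambda,\tag{3}$$
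$$J(\pi')-J(\pi)\ge\tfrac12\langle\rho,g^\pi\rangle-\tfrac32\kappa\langle\rho,\ell'\rangle-\Phi_\lambda.\tag{4}$$
*Moreover, for every $\theta$,*
$$\|\nabla J(\theta)\|_2^2\ge\frac{\lambda\rho_{\min}}\kappa\,\min_{s,a}\pi_\theta(a|s)^2\,\big(\Delta(\theta)-\Phi_\lambda\big)_+ .\tag{5}$$

For positive $\lambda\ge8\delta$, every stationary point of $J$ is thus a global maximizer. In the other regime, $\Phi_\lambda$ is subtracted from the gap *before* multiplication by the small factor $\min\pi_\theta^2$. That factor therefore never enters the floor.

**The Two Comparators.** Labbi et al. (2026a) compare with $J^{\rm pers}=\operatorname{avg}_c\max_\pi J_c(\pi)$, which in general no common policy attains. All our upper bounds transfer to this comparator after adding the following term.

**Proposition 4.3.** *We have* $\ 0\le J^{\rm pers}-\max_\pi J(\pi)\le\min\{2\varepsilon_Q,\ \Gamma\varepsilon_Q^2/(2\lambda)\}$.

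## 5 ANALYSIS OF FEDPG

The theorems of this section are proved in Appendix B.

### 5.1 Convergence Analysis of RS-FedPG

**Theorem 5.1 (Convergence rate of RS-FedPG).** *Let $\lambda>0$ and $\mu=\lambda\rho_{\min}\tau_\lambda^2/(4\kappa)$. Under the step-size conditions of (F2),*
$$\mathbb E\,\Delta(\theta^R)\le\Phi_\lambda+\Big(1-\frac{\eta H\mu}4\Big)^R\bar V+\frac{C\mathcal E}\mu .$$

For any fixed number $H$ of local steps, $\mathcal E\to0$ as $\eta\to0$ and $T\to\infty$. Every accuracy is therefore reachable when $\lambda\ge8\delta$, without control variates.

For explicit complexities, let $0<\epsilon\le\bar V$. Take $H=1$, $\eta\asymp1/L_2$, and $T$ such that $\beta^2\lesssim\mu\epsilon$. This step size is admissible because $L_1L_3\lesssim L_2^2$. Then $\mathbb E\Delta(\theta^R)\le\Phi_\lambda+\epsilon$ with
$$R\asymp\frac{L_2}\mu\log\frac{2\bar V}\epsilon,\qquad B\asymp1+\frac{\Lambda^2\Gamma^4}{\mu M\epsilon}.$$
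For $H>1$, heterogeneity adds only the constraint $\eta HL_2\zeta\lesssim\sqrt{\mu\epsilon}$. Up to constants, this already holds in the range $\epsilon\gtrsim\zeta^2/\mu$, which contains the range covered previously.

**Remark 5.2 (Comparison with the earlier floor).** The floor of Labbi et al. (2026a) is $\zeta^2/\underline\mu$, where $\zeta\ge\Gamma\varepsilon_Q$ and $\underline\mu=\lambda\rho_{\min}^2\tau_\lambda^2/(\Gamma|\mathcal S|)\le4\mu$. Since $\varepsilon_Q\ge\Gamma\bar V\varepsilon_P$,
$$\frac{\zeta^2}{\underline\mu}\ \ge\ \frac{\Gamma^3\varepsilon_Q^2}{\lambda\rho_{\min}^2\tau_\lambda^2}\ \ge\ \frac{\delta}{3\lambda\tau_\lambda^2}\,\bar V .$$
If $\lambda<8\delta$, this exceeds the trivial bound $\bar V$. So $\Phi_\lambda=0$ whenever the earlier guarantee is informative. In that case our floor against $J^{\rm pers}$ is at most $\Gamma\varepsilon_Q^2/(2\lambda)$, which is at most $\tau_\lambda^2$ times the earlier one.

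### 5.2 Convergence Analysis of Clipped FedPG

The rate in Theorem 5.1 still involves $\tau_\lambda$. A simpler server operator removes this dependence and also covers $\lambda=0$. For $0<\tau\le1/|\mathcal A|$, *clipped FedPG* takes $\mathcal T$ to be the map that clips each logit to $[\log\tau,0]$.

**Theorem 5.3 (Convergence rate of clipped FedPG).** *Let $\lambda\ge0$ and $\eta HL_2\le1/2$. Put*
$$\nu=\frac{\tau^2}{32\kappa^2|\mathcal S||\mathcal A|^2},\qquad \Xi=3\Big(\frac{\sigma_2^2}{MH}+\beta^2+\eta^2(H-1)^2L_2^2(4L_1^2+\sigma_2^2)\Big).$$
*Then, for $R\ge1$,*
$$\mathbb E\,\Delta(\theta^R)\le\Phi_\lambda+2\kappa|\mathcal A|\bar V\tau+\frac1{\eta H\nu R}+\sqrt{\frac{3\Xi}{2\nu}} .$$

For $0<\epsilon\le\bar V$, choose $\tau=\epsilon/(6\kappa|\mathcal A|\bar V)$, $H=1$ and $\eta=1/(2L_2)$. The error is then at most $\Phi_\lambda+\epsilon$ with $R=O(\epsilon^{-3})$, $B=O(1+1/(M\epsilon^4))$ and $T$ logarithmic in $1/\epsilon$. All constants are polynomial, and none involves $1/\lambda$.

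These exponents are worse than those of the conditional bound for S-FedPG, but nothing is assumed about the iterates. Without some change to S-FedPG, exponential time is possible even for one agent with exact gradients (Li et al., 2023).

### 5.3 Convergence Analysis of N-FedPG

To combine polynomial constants with fast rates, we let the server estimate $Q^\pi$. Pooling on-policy samples produces the occupancy weights automatically. We use the standard geometric-horizon sampler (see Agarwal et al., 2021).

> **Algorithm N-FedPG.** Start from any policy $\pi^0$. In round $r$:
>
> 1. Each agent $c$ repeats the following $B$ times, independently.
>    - Draw $N$ with $\mathbb P(N=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Follow $\pi^r$ from $\rho$ for $N$ steps, and call the state reached $s_0$.
>    - Play a uniformly random action $a_0$, and then follow $\pi^r$.
>    - Record, for the pair $(s_0,a_0)$, the return $Y=r_c(s_0,a_0)+\sum_{t=1}^{T-1}\gamma^t\big(r_c(s_t,a_t)+\lambda\mathcal H(\pi^r_{s_t})\big)$.
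> 2. For each pair $(s,a)$, each agent sends the number and the sum of its returns.
> 3. The server sets $\widehat Q_s(a)$ to the total sum divided by the total number, or to $0$ if there are no returns.
> 4. The server picks $\pi_s^{r+1}\in\arg\max_p\{\langle p,\widehat Q_s\rangle+\lambda\mathcal H(p)\}$ for each $s$.

For $\lambda>0$, step 4 is the softmax update $\theta^{r+1}=\widehat Q/\lambda$. This is soft policy iteration, or equivalently a natural gradient step of full length (Cen et al., 2022), here for the averaged Fisher matrix. For $\lambda=0$ it is a greedy step. The agents' local work consists of policy evaluation only.

**Theorem 5.4 (Convergence rate of N-FedPG).** *Let $\lambda\ge0$ and $\varsigma^2=\bar V^2\big(16\Gamma|\mathcal S||\mathcal A|^2/(MB)+2\gamma^{2T}\big)$. Then*
$$\mathbb E\,\Delta(\pi^R)\le4\kappa\Phi_\lambda+\Big(1-\frac1{3\kappa}\Big)^R\bar V+9\kappa^2\min\Big\{\varsigma,\frac{\varsigma^2}{4\lambda}\Big\}.$$

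**Corollary 5.5 (Sample and Communication Complexity).** *Let $0<\epsilon\le\bar V$ and $\varsigma_*^2=\max\{\epsilon^2/(324\kappa^4),\,2\lambda\epsilon/(9\kappa^2)\}$. Then $\mathbb E\Delta(\pi^R)\le4\kappa\Phi_\lambda+\epsilon$ for*
$$R=\Big\lceil3\kappa\log\frac{2\bar V}\epsilon\Big\rceil,\qquad B=\Big\lceil\frac{32\bar V^2\Gamma|\mathcal S||\mathcal A|^2}{M\varsigma_*^2}\Big\rceil,\qquad T=\Big\lceil\Gamma\log\frac{2\bar V}{\varsigma_*}\Big\rceil .$$

Indeed, these choices give $\varsigma\le\varsigma_*$, so the last two terms of Theorem 5.4 are each at most $\epsilon/2$. The speedup in $M$ is linear until each agent draws one trajectory per round. For $\lambda=0$, the earlier $O(1/\epsilon)$ rounds and $O(1/(M\epsilon^3))$ trajectories become $O(\log(1/\epsilon))$ and $\widetilde O(1/(M\epsilon^2))$.

## 6 LIMITS OF HETEROGENEOUS FRL

The scale $\chi$ is intrinsic to the problem. The results below are proved in Appendix C.

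**Theorem 6.1.** *Fix rationals $\varepsilon_P\in(0,1]$ and $\varepsilon_r\in[0,1]$, and let $0\le\lambda\le10^{-4}\chi$. Consider instances with these heterogeneity levels, two agents, two actions, $\gamma=1/2$ and $\kappa\le8$.*

1. *There is such an instance with five states and $\rho_{\min}=1/8$ for which $\nabla J(0)=0$ and $\Delta(0)\ge\chi/65$.*
2. *Given such an instance, it is NP-hard to find a policy with $\Delta(\pi)\le10^{-4}\chi$.*

On these instances, $4\kappa\Phi_\lambda\le C\chi$. By part 2, our floors are therefore optimal up to an absolute constant on this class, among polynomial-time methods, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if the MDPs are known.

On the five-state instance, $8\delta\le C\chi$ for all $\lambda\le1$. By part 1, the temperature at which an exact Łojasiewicz inequality appears also has order $\chi$.

Finally, a standard two-point argument shows that the sample complexity in Corollary 5.5 is optimal in $(M,\epsilon,\lambda)$, up to a logarithm, for $\lambda\le1$.

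**Proposition 6.2.** *Let $\epsilon>0$ and $\epsilon(\epsilon+\lambda)\le144^{-2}$. There are two homogeneous three-state instances with the following property. Any method that uses $n$ trajectories in total and achieves $\mathbb E\Delta\le\epsilon$ on both has $n\ge10^{-5}/(\epsilon(\epsilon+\lambda))$.*

## 7 CONCLUSION

The heterogeneity bias of federated policy gradient is governed by $\chi=\varepsilon_P(\varepsilon_P+\varepsilon_r)$. Above a temperature of this order the bias disappears. Below it, an error of order $\chi$ is attainable and is computationally unavoidable in the worst case.

We do not claim that the powers of $\Gamma$, $\kappa$ and $1/\rho_{\min}$ are optimal. Our logarithmic communication bounds at high accuracy rely on local batches. Whether local policy updates can reduce communication further remains open.

# Supplementary Materials

## A The federated Łojasiewicz inequality

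### A.1 Two elementary lemmas

**Lemma A.1.** *Let $c,j\in[M]$, let $\pi,\pi'$ be policies, and let $D=\max_s\|\pi'_s-\pi_s\|_1$.*

- *(a) $\|V_c^\pi-V_j^\pi\|_\infty\le\|Q_c^\pi-Q_j^\pi\|_\infty\le\varepsilon_Q$. The same holds for the agents' optimal values $V_c^\star,Q_c^\star$.*
- *(b) $\|m_c^\pi-m_j^\pi\|_1\le\Gamma^2\varepsilon_P$ and $\|m_c^{\pi'}-m_c^\pi\|_1\le\Gamma^2D$.*
- *(c) $\|(m_c^{\pi'}-m_c^\pi)-(m_j^{\pi'}-m_j^\pi)\|_1\le2\Gamma^3\varepsilon_PD$.*

*Proof.* (a) In both cases, $V(s)$ is obtained from $Q(s,\cdot)$ by a map that is 1-Lipschitz for the sup norm and does not depend on the agent. This gives the first inequality. The identity
$$Q_c-Q_j=(r_c-r_j)+\gamma(P_c-P_j)V_c+\gamma P_j(V_c-V_j)$$
then gives $(1-\gamma)\|Q_c-Q_j\|_\infty\le\varepsilon_r+\bar V\varepsilon_P$.

(b) For a matrix $X$, let $\|X\|$ be the largest $\ell_1$ norm of a row. This norm is submultiplicative, and $\|\rho^\top X\|_1\le\|X\|$. Put $G_c^\pi=(I-\gamma P_c^\pi)^{-1}$ and $W_c=P_c^{\pi'}-P_c^\pi$. Row $s$ of $W_c$ is $\sum_a(\pi'_s-\pi_s)(a)P_c(\cdot|s,a)$. We have
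$$\|G_c^\pi\|=\Gamma,\qquad\|P_c^\pi-P_j^\pi\|\le\varepsilon_P,\qquad\|W_c\|\le D,\qquad\|W_c-W_j\|\le\varepsilon_PD.$$
The resolvent identity gives $\|G_c^\pi-G_j^\pi\|\le\gamma\Gamma^2\varepsilon_P$ and $G_c^{\pi'}-G_c^\pi=\gamma G_c^{\pi'}W_cG_c^\pi$. Both claims follow.

(c) In the product $\gamma G_c^{\pi'}W_cG_c^\pi$, replace $c$ by $j$ one factor at a time. The total change has norm at most
$$\gamma\varepsilon_PD(2\gamma\Gamma^3+\Gamma^2)=\gamma(1+\gamma)\Gamma^3\varepsilon_PD\le2\Gamma^3\varepsilon_PD.\qquad∎$$

**Lemma A.2.** *If $\lambda>0$, then $\ell(q,p)=\lambda\,\mathrm{KL}(p\,\|\operatorname{softmax}(q/\lambda))$. For any $\lambda\ge0$, if $\ell(\hat q,\hat p)=0$, then*
$$\ell(q,\hat p)\le\min\Big\{2\|q-\hat q\|_\infty,\ \frac{\|q-\hat q\|_\infty^2}{2\lambda}\Big\}.$$

*Proof.* For $\lambda>0$, the maximum in the definition of $\ell$ equals $\lambda\log\sum_ae^{q_a/\lambda}$, which gives the identity. The map $q\mapsto\ell(q,\hat p)$ is 2-Lipschitz for the sup norm, which gives the first bound.

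For the second bound, $\hat p=\operatorname{softmax}(\hat q/\lambda)$, so
$$\ell(q,\hat p)=\lambda\log\sum_a\hat p_ae^{(q_a-\hat q_a)/\lambda}-\langle\hat p,q-\hat q\rangle .$$
By Hoeffding's lemma, this is at most $\lambda(2\|q-\hat q\|_\infty/\lambda)^2/8$. ∎

### A.2 Proof of Lemma 4.1

The Bellman equations give
$$\big((I-\gamma P_c^{\pi'})(V_c^{\pi'}-V_c^\pi)\big)(s)=\langle\pi'_s-\pi_s,Q_c^\pi(s,\cdot)\rangle+\lambda\mathcal H(\pi'_s)-\lambda\mathcal H(\pi_s).$$
Multiplying by $m_c^{\pi'}$ yields the regularized form of the identity of Kakade and Langford (2002):
$$J_c(\pi')-J_c(\pi)=\sum_sm_c^{\pi'}(s)\big[\langle\pi'_s-\pi_s,Q_c^\pi(s,\cdot)\rangle+\lambda\mathcal H(\pi'_s)-\lambda\mathcal H(\pi_s)\big].\tag{6}$$
With $Q_s^\pi$ in place of $Q_c^\pi(s,\cdot)$, the bracket equals $g^\pi(s)-\ell'(s)$.

Write $m_c,m$ for the occupancies of $\pi$, and $m'_c,m'$ for those of $\pi'$. Products and ratios of these vectors are taken entrywise. Averaging (6) over $c$ gives the claimed identity, with
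$$\mathrm{Rem}=\operatorname{avg}_c\sum_sk_c(s)\,\langle\pi'_s-\pi_s,Q_c^\pi(s,\cdot)\rangle,\qquad k_c=m'_c-m_c\frac{m'}m .$$
Since $\operatorname{avg}_ck_c=0$, we may replace $Q_c^\pi$ by $Q_c^\pi-Q_1^\pi$ in this sum. Lemma A.1(a) then gives
$$|\mathrm{Rem}|\le\varepsilon_QD\max_c\|k_c\|_1 .$$
Let $d_c=m_c-m$ and $d'_c=m'_c-m'$. By Lemma A.1(b), both have $\ell_1$ norm at most $\Gamma^2\varepsilon_P$. We have two expressions for $k_c$:
$$k_c=d'_c-d_c\frac{m'}m=(d'_c-d_c)-d_c\frac{m'-m}m .$$

By (1), $m'/m\le\kappa$. The first expression therefore gives $\|k_c\|_1\le2\kappa\Gamma^2\varepsilon_P$. Since $D\le2$, the first bound on the remainder follows.

The second expression, Lemma A.1(b,c) and $m\ge\rho_{\min}$ give
$$\|k_c\|_1\le2\Gamma^3\varepsilon_PD+\frac{\Gamma^4\varepsilon_PD}{\rho_{\min}}\le\frac{3\Gamma^4\varepsilon_PD}{\rho_{\min}} .$$
Hence $|\mathrm{Rem}|\le\delta\rho_{\min}D^2\le\delta\sum_sm'(s)\|\pi'_s-\pi_s\|_1^2$. ∎

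### A.3 Proof of Theorem 4.2

*(Absorbing the remainder.)* We claim that
$$|\mathrm{Rem}|\le\tfrac12\langle m^{\pi'},g^\pi+\ell'\rangle+\Phi_\lambda.\tag{7}$$
If $\lambda<8\delta$, this follows from the first bound in Lemma 4.1. If $\delta=0$, the remainder is zero.

It remains to treat $\lambda\ge8\delta>0$. Let $p_s=\operatorname{softmax}(Q_s^\pi/\lambda)$. Pinsker's inequality and Lemma A.2 give
$$\|\pi'_s-\pi_s\|_1^2\le2\|\pi_s-p_s\|_1^2+2\|\pi'_s-p_s\|_1^2\le\frac4\lambda\big(g^\pi(s)+\ell'(s)\big).$$
The second bound in Lemma 4.1 now gives (7).

Consequently,
$$\big\langle m^{\pi'},\tfrac12g^\pi-\tfrac32\ell'\big\rangle-\Phi_\lambda\ \le\ J(\pi')-J(\pi)\ \le\ \tfrac32\langle m^{\pi'},g^\pi\rangle+\Phi_\lambda .$$
By (1), the left inequality implies (4). The right inequality, with $\pi'$ a maximizer of $J$, implies (3).

*(Passing to the gradient.)* For $\pi=\pi_\theta$, define
$$v(s)=\langle\pi_s,Q_s^\pi\rangle+\lambda\mathcal H(\pi_s),\qquad A_s(a)=Q_s^\pi(a)-\lambda\log\pi(a|s)-v(s).$$
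The number $v(s)$ is a convex combination of the $V_c^\pi(s)$, so $A_s(a)\ge-\bar V$. Also $\langle\pi_s,A_s\rangle=0$.

The policy gradient formula (Mei et al., 2020, Lemma 10) states that
$$\frac{\partial J_c}{\partial\theta(s,a)}=m_c^\pi(s)\pi(a|s)\big[Q_c^\pi(s,a)-\lambda\log\pi(a|s)-V_c^\pi(s)\big].$$
Averaging over the agents gives
$$\frac{\partial J}{\partial\theta(s,a)}=m^\pi(s)\,\pi(a|s)\,A_s(a).\tag{8}$$
We also have
$$g^\pi(s)\le\max_aA_s(a),\qquad g^\pi(s)\le\frac{\|A_s\|_\infty^2}{2\lambda}.\tag{9}$$
The first bound holds because $g^\pi(s)=\max_p\{\langle p,A_s\rangle-\lambda\mathrm{KL}(p\|\pi_s)\}$. The second is Lemma A.2 with $\hat q=Q_s^\pi-A_s$ and $\hat p=\pi_s$.

By (1), (8) and (9),
$$\|\nabla J(\theta)\|_2^2\ge\min_{s,a}\pi(a|s)^2\sum_s\rho(s)^2\|A_s\|_\infty^2\ge2\lambda\rho_{\min}\min_{s,a}\pi(a|s)^2\,\langle\rho,g^\pi\rangle .$$
Combining this with (3) proves (5). ∎

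### A.4 Proof of Proposition 4.3

The lower bound is immediate. For the upper bounds, let $\pi$ be the optimal policy of agent 1, so that $\ell(Q_1^\star(s,\cdot),\pi_s)=0$ for all $s$. Write $J_c^\star=\max J_c$. By Lemma A.1(a),
$$J_c^\star-J_c(\pi)=(J_c^\star-J_1^\star)+(J_1(\pi)-J_c(\pi))\le2\varepsilon_Q .$$
Next apply (6), moving from the optimal policy of agent $c$ to $\pi$. With Lemmas A.1(a) and A.2, this gives
$$J_c^\star-J_c(\pi)=\sum_sm_c^\pi(s)\,\ell(Q_c^\star(s,\cdot),\pi_s)\le\frac{\Gamma\varepsilon_Q^2}{2\lambda}.$$
Averaging over $c$ finishes the proof. ∎

## B Analysis of the algorithms

### B.1 Proof of Theorem 5.1

By (F3) and $\theta^0=0$, every server iterate satisfies $\pi_{\theta^r}\ge\tau_\lambda/2$. So (5) gives $\|\nabla J(\theta^r)\|_2^2\ge\mu(\Delta(\theta^r)-\Phi_\lambda)$.

Let $z_r=\mathbb E\Delta(\theta^r)-\Phi_\lambda$. Since $J(\theta^{r+1})\ge J(\bar\theta^{r+1})$, (F2) yields
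$$z_{r+1}\le(1-\eta H\mu/4)\,z_r+C\eta H\mathcal E .$$
The factor $1-\eta H\mu/4$ lies in $(0,1)$ because $\mu\le\lambda\le L_2$. Unrolling the recursion from $z_0\le\bar V$ gives the result. ∎

### B.2 Proof of Theorem 5.3

Let $\Theta=[\log\tau,0]^{\mathcal S\times\mathcal A}$, so that clipping is the Euclidean projection onto $\Theta$. Put
$$\alpha=\eta H,\qquad b=\frac\tau{2\kappa|\mathcal A|},\qquad x(\theta)=\Delta(\theta)-\Phi_\lambda-2\kappa|\mathcal A|\bar V\tau .$$
Then $\nu=b^2/(8|\mathcal S|)$, $x\le\bar V$, and $\alpha\bar V\le\alpha L_2\le1/2$.

We first construct a feasible ascent direction. As in analyses based on hidden convexity (Fatkhullin et al., 2023), it comes from a straight segment in other coordinates, here $e^\theta$.

**Lemma B.1.** *For each $\theta\in\Theta$ there is a vector $u$ such that $\theta+u\in\Theta$, $\|u\|_2^2\le2|\mathcal S|$ and $\langle\nabla J(\theta),u\rangle\ge b\,x(\theta)_+$.*

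*Proof.* Let $\pi=\pi_\theta$ and fix $s$. If $g^\pi(s)\le\tau|\mathcal A|\bar V$, set $u(s,\cdot)=0$. Otherwise, let $w_a=e^{\theta(s,a)}\in[\tau,1]$ and let $a^+$ maximize $A_s$. Put $w'_{a^+}=1$ and $w'_a=\tau$ for $a\ne a^+$, and define
$$u(s,a)=\tau\,(w'_a/w_a-1).$$

For $a=a^+$ we have $0\le u(s,a)\le1-w_a\le-\log w_a$. For $a\ne a^+$ we have $0\ge u(s,a)\ge\tau/w_a-1\ge\log(\tau/w_a)$, and also $|u(s,a)|\le\tau$. Thus $\theta+u\in\Theta$ and $\|u(s,\cdot)\|_2^2\le1+|\mathcal A|\tau^2\le2$.

Now use (8), the identity $\langle w,A_s\rangle=0$, the bound (9), and $A_s\ge-\bar V$:
$$\sum_a\frac{\partial J}{\partial\theta(s,a)}u(s,a)=\frac{\tau\,m^\pi(s)}{\|w\|_1}\langle w',A_s\rangle\ge\frac{\tau\rho(s)}{|\mathcal A|}\big(g^\pi(s)-\tau|\mathcal A|\bar V\big).$$
Summing over the states gives
$$\langle\nabla J(\theta),u\rangle\ge\frac\tau{|\mathcal A|}\big(\langle\rho,g^\pi\rangle-\tau|\mathcal A|\bar V\big)_+ .$$
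Finally, (3) implies $\langle\rho,g^\pi\rangle\ge(\Delta(\theta)-\Phi_\lambda)/(2\kappa)$. ∎

*(Error of the averaged update.)* Write $\bar\theta^{r+1}=\theta^r+\alpha(\nabla J(\theta^r)+\xi)$. The vector $\xi$ is the sum of three averages over $c\in[M]$ and $h<H$.

- The centered estimator noises are pairwise orthogonal in $L^2$. Their average has second moment at most $\sigma_2^2/(MH)$.
- The average of the biases has norm at most $\beta$.
- Each drift $\nabla J_c(\theta_c^{r,h})-\nabla J_c(\theta^r)$ has second moment at most $L_2^2\eta^2(H-1)^2(4L_1^2+\sigma_2^2)$, because $\mathbb E\|\widehat\nabla_c\|_2^2\le(L_1+\beta)^2+\sigma_2^2$.

Hence $\mathbb E\|\xi\|_2^2\le\Xi$.

*(Progress in one round.)* The step $y=\theta^{r+1}-\theta^r$ maximizes the function
$$\psi(y')=\langle\nabla J(\theta^r)+\xi,y'\rangle-\frac{\|y'\|_2^2}{2\alpha}$$
over $y'\in\Theta-\theta^r$. Take $u$ from Lemma B.1 at $\theta^r$, and let $t\in[0,1]$. Smoothness with $L_2\le1/(2\alpha)$ and two applications of Young's inequality give
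$$\begin{aligned}J(\theta^{r+1})-J(\theta^r)&\ge\psi(y)+\frac{\|y\|_2^2}{4\alpha}-\langle\xi,y\rangle\\&\ge\psi(tu)-\alpha\|\xi\|_2^2\\&\ge t\,b\,x(\theta^r)_+-\frac{2|\mathcal S|t^2}\alpha-\frac32\alpha\|\xi\|_2^2 .\end{aligned}$$
Choose $t=\alpha b\,x(\theta^r)_+/(4|\mathcal S|)$, which is at most $1$. The first two terms then sum to $\alpha\nu\,x(\theta^r)_+^2$.

Let $z_r=\mathbb E\,x(\theta^r)$ and $z_*=\sqrt{3\Xi/(2\nu)}$. By Jensen's inequality,
$$z_{r+1}\le z_r-\alpha\nu(z_r)_+^2+\alpha\nu z_*^2 .$$

*(Solving the recursion.)* We must show that $z_R\le z_*+1/(\alpha\nu R)$. We may assume $z_R>z_*$, so that $z_*\le\bar V\le1/(2\alpha\nu)$.

The map $z\mapsto z-\alpha\nu z_+^2$ is nondecreasing on $(-\infty,1/(2\alpha\nu)]$. Thus $z_r\le z_*$ would imply $z_{r+1}\le z_*$. It follows that $\omega_r=z_r-z_*$ is positive for all $r\le R$.

The recursion now gives $\omega_{r+1}\le\omega_r-\alpha\nu\omega_r^2$, and hence $1/\omega_{r+1}\ge1/\omega_r+\alpha\nu$. Therefore $\omega_R\le1/(\alpha\nu R)$. ∎

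### B.3 Proof of Theorem 5.4

*(Estimation error.)* Condition on $\pi^r=\pi$ and fix $(s,a)$. A sample of agent $c$ falls on $(s,a)$ with probability $m_c^\pi(s)/(\Gamma|\mathcal A|)$. The total count $K$ at $(s,a)$ therefore has mean
$$n=\frac{MB\,m^\pi(s)}{\Gamma|\mathcal A|}$$
and variance at most $n$.

All returns lie in $[0,\bar V]$. Given that a sample of agent $c$ falls on $(s,a)$, its return has a mean $q_c$ with $|q_c-Q_c^\pi(s,a)|\le\gamma^T\bar V$. Put $q=\operatorname{avg}_cm_c^\pi(s)q_c/m^\pi(s)$. Then $|q-Q_s^\pi(a)|\le\gamma^T\bar V$.

Let $U$ be the sum, over all $MB$ samples, of $(Y-q)\mathbf 1\{(s_0,a_0)=(s,a)\}$. The definition of $q$ gives $\mathbb EU=0$. By independence, $\mathbb EU^2\le n\bar V^2$.

On the event $K\ge n/2$ we have $\widehat Q_s(a)-q=U/K$. By Chebyshev's inequality, the complement has probability at most $4/n$, and there $|\widehat Q_s(a)-q|\le\bar V$. Hence
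$$\mathbb E(\widehat Q_s(a)-q)^2\le8\bar V^2/n .$$
Bound the maximum of these squared errors over actions by their sum, add the truncation bias, and use $m^\pi\ge\rho$. This gives
$$\mathbb E\sum_s\rho(s)\|\widehat Q_s-Q_s^\pi\|_\infty^2\le\varsigma^2 .$$
With $\pi'=\pi^{r+1}$, Lemma A.2 and Jensen's inequality now give $\mathbb E\langle\rho,\ell'\rangle\le\min\{2\varsigma,\varsigma^2/(2\lambda)\}$.

*(Contraction.)* By (3), $\langle\rho,g^\pi\rangle\ge\frac2{3\kappa}(\Delta(\pi)-\Phi_\lambda)$. Substituting this into (4) and taking expectations,
$$\mathbb E\Delta(\pi^{r+1})\le\Big(1-\frac1{3\kappa}\Big)\mathbb E\Delta(\pi^r)+\Big(1+\frac1{3\kappa}\Big)\Phi_\lambda+3\kappa\min\Big\{\varsigma,\frac{\varsigma^2}{4\lambda}\Big\}.$$
Unroll the recursion and use $3\kappa+1\le4\kappa$. ∎

## C Lower bounds

In both constructions, $\gamma=1/2$ and $\mathcal A=\{\pm1\}$. There are two absorbing states $\top$ and $\bot$, with rewards $1$ and $0$. A policy is described by the numbers $x_s=\pi(+1|s)-\pi(-1|s)\in[-1,1]$.

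### C.1 Proof of Theorem 6.1

*(Construction.)* Take a graph with edge set $E$ and no isolated vertices, and orient its edges arbitrarily. The states are the edges, the vertices, $\top$ and $\bot$. Index the two agents by $c=\pm1$.

- At an edge $e=(i,j)$, action $a$ earns $0$. It leads to $i$ with probability $\frac12+\frac{ca\varepsilon_P}4$, and otherwise to $j$.
- At a vertex, action $a$ earns $\frac12(1+ca\varepsilon_r)$. It leads to $\top$ with probability $\frac12+\frac{ca\varepsilon_P}4$, and otherwise to $\bot$.

The heterogeneity levels are exactly $\varepsilon_P$ and $\varepsilon_r$. Set
$$\rho(e)=\frac1{4|E|},\qquad\rho(i)=\frac{\deg(i)}{8|E|},\qquad\rho(\top)=\rho(\bot)=\frac14 .$$
The ratio $m_c^\pi/\rho$ equals $1$ on edges. It is at most $2$ on vertices and at most $8$ on the absorbing states. So $\kappa\le8$.

*(The objective.)* Let $J^0$ be the unregularized objective and $\Delta^0$ its gap. Put $q=(\varepsilon_P+2\varepsilon_r)/4$, so that $\varepsilon_Pq\ge\chi/4$. The unregularized values are $V_c(\top)=2$, $V_c(\bot)=0$, and
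$$V_c(i)=1+cqx_i,\qquad V_c(e)=\frac12+\frac{cq}4(x_i+x_j)+\frac{\varepsilon_Pq}8\,x_e(x_i-x_j).$$
The terms linear in $c$ cancel in the average, so
$$J^0=\frac78+\frac{\varepsilon_Pq}{16|E|}F(x),\qquad F(x)=\frac12\sum_{e=(i,j)}x_e(x_i-x_j).$$

The function $F$ is affine in each coordinate. Any $x$ can therefore be rounded to a sign vector, one coordinate at a time, without decreasing $F$. At a sign vector, $F$ is at most the size of the cut defined by the vertex signs, with equality for suitable edge signs. Hence $\max F$ equals the maximum cut size $\mathrm{mc}$, and from any $x$ we can compute a cut of size at least $F(x)$ in polynomial time.

Finally, $0\le J-J^0\le2\lambda\log2$, so $|\Delta-\Delta^0|\le2\lambda\log2$.

*(Part 1.)* Take the graph with one edge. It gives five states and $\rho_{\min}=1/8$. At $\theta=0$ we have $x=0$, so $\nabla J^0(0)=0$. The function $J-J^0$ attains its maximum $2\lambda\log2$ at the uniform policy, so its gradient also vanishes there. Thus $\nabla J(0)=0$, while
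$$\Delta(0)\ge\frac{\varepsilon_Pq}{16}-2\lambda\log2\ge\frac\chi{64}-2\lambda\log2\ge\frac\chi{65}.$$

*(Part 2.)* Suppose $\Delta(\pi)\le10^{-4}\chi$. Then
$$\Delta^0(\pi)\le(1+2\log2)\,10^{-4}\chi\le\frac\chi{2560}\le\frac{\varepsilon_Pq}{640}.$$
It follows that $F(x)\ge\mathrm{mc}-|E|/40$. Since $\mathrm{mc}\ge|E|/2$, rounding produces a cut of size at least $0.95\,\mathrm{mc}$. Approximating the maximum cut within any fixed ratio above $16/17$ is NP-hard (Håstad, 2001), and $0.95>16/17$. ∎

### C.2 Proof of Proposition 6.2

Let $t=36\sqrt{\epsilon(\epsilon+\lambda)}$, so that $t\le1/4$. The states are $s,\top,\bot$, and $\rho$ is uniform. In instance $\omega\in\{\pm1\}$, action $a$ at $s$ earns $0$. It leads to $\top$ with probability $\frac12+\omega at$, and otherwise to $\bot$. Then $Q^\star(s,a)=\omega at+\text{const}$.

Suppose a policy has $\omega x_s\le0$. By (6) and the inequality $\log\cosh z\ge\frac13\min\{z,z^2\}$ for $z\ge0$,
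$$\Delta\ge\tfrac13\,\ell(Q^\star(s,\cdot),\pi_s)\ge\tfrac\lambda3\log\cosh(t/\lambda)\ge\tfrac19\min\{t,t^2/\lambda\}\ge4\epsilon .$$
For $\lambda=0$, the term $\frac\lambda3\log\cosh(t/\lambda)$ is read as $t/3$.

By Markov's inequality, the sign of the output $x_s$ equals $\omega$ with probability at least $3/4$ in both instances. The two laws of the observations are thus at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

A trajectory visits $s$ at most once. By the chain rule, it contributes at most $4t^2/(\frac14-t^2)\le22t^2$ to this divergence. Hence
$$n\ge\frac1{44t^2}\ge\frac{10^{-5}}{\epsilon(\epsilon+\lambda)}.\qquad∎$$
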